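\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\FP}{\operatorname{FP}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ddt}{\tfrac{d}{dt}}

\begin{document}

\noindent{\large\bf The flow of activity in directional cycles of combinatorial threshold-linear networks}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Abstract}
Directional cycles are architectures designed to generate sequences in combinatorial threshold-linear networks (CTLNs). Parmelee, Londono Alvarez, Curto and Morrison proved that each of their fixed point supports contains an undirected cycle through all the components, and predicted that activity visits the components in cyclic order. We extend this theorem from fixed points to arbitrary solutions, for all legal parameters. After a transient, the neurons that fire in a time window contain a directed cycle that goes around the components without stepping back, unless some neuron switches on and off at a definite rate. This exception disappears if there are no back edges and every strongly connected piece of a component has a target, as in any cyclic union. In that case every solution relays its firing around the cycle at a positive speed. If in addition there are at least four components, and three consecutive ones are a clique, a single node and a clique, with the cliques suitably large and uniformly connected, then an exponentially stable limit cycle recruits the components in order. Finally, we show that the prediction is false in general. For every legal choice of parameters, there is a simply-embedded directional cycle with a stable limit cycle that is confined to one component and shares no neuron with any fixed point.

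\tableofcontents

\section{Introduction}

Many neural circuits activate groups of neurons one after another, with no patterned input to tell them when to do so. A basic problem is to recognize this ability from the connectivity alone. Combinatorial threshold-linear networks (CTLNs) \cite{diversity} are a good setting for the problem, because their nonlinear dynamics are specified by a directed graph. Much is known about how the graph determines the fixed points \cite{fp,seq}, and in simulations these fixed points are a good guide to the attractors \cite{core}. Far less has been proved about the solutions themselves. In this work we study the solutions for the cyclic architectures introduced in \cite{seq}.

\paragraph{Mathematical setup\\}
Let $G$ be a directed graph on $[n]=\{1,\dots,n\}$ with no loops or multiple edges. Its CTLN is the system
\begin{equation}\label{eq:rates}
\dot x_i=-x_i+\Big[\sum_{j}W_{ij}x_j+\theta\Big]_+,\qquad
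W_{ij}=\begin{cases}0& i=j,\\ -1+\eps & j\to i,\\ -1-\delta&\text{otherwise,}\end{cases}
\end{equation}
where $[z]_+=z^+=\max(z,0)$. Throughout, the parameters are arbitrary in the \emph{legal range} $\theta>0$, $\delta>0$, $0<\eps<\delta/(\delta+1)$. We write $\FP(G)$ for the set of supports of fixed points.

We call $y=(Wx+\theta\one)/\theta$ the vector of \emph{voltages}. Neuron $j$ \emph{fires} at time $t$ if $y_j(t)>0$, and is \emph{silent} otherwise. The rate of a silent neuron decays as $e^{-t}$, and at a fixed point the firing neurons are exactly the support. A set of neurons fires if one of its members does. The \emph{episodes} of $j$ in an interval $I$ are the connected components of $\{t\in I: y_j(t)>0\}$.

\paragraph{Directional cycles\\}
We recall the definitions from \cite{fp,seq}. A node $k$ \emph{dominates} a node $j\in\sigma$ with respect to $\sigma$ if $j\to k$ and every $i\in\sigma$ with $i\to j$ also has $i\to k$. A graph whose nodes are split into nonempty sets $\omega$ and $\tau$ is \emph{directional}, with direction $\omega\to\tau$, if every $\sigma$ that meets $\omega$ contains a node of $\omega$ that is dominated with respect to $\sigma$.

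A \emph{directional cycle} is a graph partitioned into \emph{components} $\tau_1,\dots,\tau_N$, with $N\ge3$ and indices taken mod $N$, such that nonadjacent components have no edges between them and each $G|_{\tau_i\cup\tau_{i+1}}$ is directional with direction $\tau_i\to\tau_{i+1}$. An edge from $\tau_{i+1}$ to $\tau_i$ is a \emph{back edge}. The directional cycle is \emph{simply-embedded} if every node outside a component sends edges to all of that component or to none of it. The basic examples are the \emph{cyclic unions}, in which the graphs $G|_{\tau_i}$ are arbitrary, all edges from $\tau_i$ to $\tau_{i+1}$ are present, and there are no back edges.

Parmelee, Londono Alvarez, Curto and Morrison proved that every fixed point support of a directional cycle contains an undirected cycle that meets the components in cyclic order \cite[Theorem 1.2]{seq}. They predicted that the dynamics also pass through the components in this order, and left the prediction open. The nerve theorems of \cite{nerve} extend their result to other arrangements of directional graphs, and \cite{domination} shows that deleting a node dominated with respect to $[n]$ does not change $\FP(G)$. These results too concern fixed points. On the dynamical side, Bel, Cobiaga, Reartes and Rotstein \cite{bel} studied periodic solutions of three-node and cyclically symmetric networks, and Lienkaemper \cite{lienkaemper} proved convergence to a fixed point for acyclic graphs and for certain acyclic graphs feeding into a symmetric one.

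Our first result applies to every solution of every directional cycle. A \emph{forward cycle} is a directed cycle of $G$ that uses no back edge and is not contained in one component. It necessarily passes through all the components in cyclic order.

\begin{theorem}[forward cycles]\label{thm:forward}
Let $G$ be a directional cycle on $n$ nodes. There is a constant $T=T(n,\eps,\delta)$ such that, for every solution of \eqref{eq:rates} and every compact interval $I$ that starts late enough, at least one of the following holds:
\begin{enumerate}
\item[(a)] the neurons that fire at some time in $I$ contain a forward cycle;
\item[(b)] some neuron has at least $|I|/T$ episodes in $I$.
\end{enumerate}
Moreover, if $\sigma\in\FP(G)$, then every node of $\sigma$ can be reached by a directed path in $G|_\sigma$ from a forward cycle of $G|_\sigma$.
\end{theorem}

Even for fixed points this strengthens \cite[Theorem 1.2]{seq}, since the cycle is now directed and never steps back. For other solutions, it says that activity can avoid going around the network only by oscillating.

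\paragraph{Targeted cycles\\}
For a large family of directional cycles, alternative (b) is not needed. We call the strongly connected components of a graph its \emph{blocks}. A \emph{target} of a set $S$ is a node $k\notin S$ that receives an edge from every node of $S$.

\begin{definition}[targeted cycle]
A graph $G$ with components $\tau_1,\dots,\tau_N$, $N\ge3$, is a \emph{targeted cycle} if every edge between components goes from some $\tau_i$ to $\tau_{i+1}$, and every block of every $G|_{\tau_i}$ has a target in $G$.
\end{definition}

Every targeted cycle is a directional cycle (Lemma~\ref{lem:targeted}). The family includes all cyclic unions, and more generally all cycles assembled from the directional graphs of \cite[Lemma 2.5]{seq}.

A \emph{relay} is a directed walk $v_0\to\dots\to v_h$ together with times $t_0\le\dots\le t_{h+1}$ such that $v_i$ fires throughout $[t_i,t_{i+1}]$ for each $i$. Thus each neuron is still firing when the next one takes over. The relay starts at $(v_0,t_0)$ and ends at $(v_h,t_{h+1})$. In a targeted cycle, it makes $k$ \emph{laps} if it crosses at least $kN$ edges between components. Put
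\[
\Lambda=\frac{6(1+\delta)^2(\eps+\delta)}{\eps\delta(1-\eps)}.
\]

\begin{theorem}[relays in targeted cycles]\label{thm:relay}
Let $G$ be a targeted cycle on $n$ nodes. For every solution of \eqref{eq:rates} there is a time $t_*$ after which some neuron is always firing and the following hold.
\begin{enumerate}
\item[(a)] If $\tau_i$ is silent, it stays silent for as long as $\tau_{i-1}$ does. If $\tau_{i-1}$ is silent on an interval of length $\Lambda n|\tau_i|$, then $\tau_i$ is silent at the end of that interval.
\item[(b)] If $k\ge 1$ and $v$ fires at a time $t\ge t_*+k\Lambda n^2$, then some relay that ends at $(v,t)$ makes $k$ laps and starts no earlier than $t-k\Lambda n^2$.
\item[(c)] For every $i$ we have $\liminf_{t\to\infty}\sum_{j\in\tau_i}x_j(t)\ge c$, where $c>0$ does not depend on the solution.
\end{enumerate}
\end{theorem}

In other words, firing is handed forward around the cycle forever, and no attractor can miss a component. This holds however complicated the dynamics inside the components may be.

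\paragraph{Sequential limit cycles\\}
Theorem~\ref{thm:relay} covers constant solutions as well, so it does not by itself produce a rhythm. We obtain one by placing two large cliques in the cycle. (A clique has all edges in both directions, and a single node counts as a clique.) Let $G_0$ be a targeted cycle with $N\ge4$ in which $\tau_1,\tau_2,\tau_3$ are single nodes. Let $G(m,\ell)$ be obtained by replacing $\tau_1$ with an $m$-clique and $\tau_3$ with an $\ell$-clique, where each new node inherits the edges of the node it replaces.

\begin{theorem}[sequential limit cycles]\label{thm:cycle}
There is an $\ell_0=\ell_0(\eps,\delta)$ such that, for every such $G_0$, every $\ell\ge\ell_0$ and every $m\ge m_0(G_0,\ell,\eps,\delta)$, the CTLN of $G(m,\ell)$ has an exponentially stable limit cycle with the following pattern. Each period begins and ends with only $\tau_1$ firing. The components $\tau_2,\dots,\tau_N$ all fire, and they first do so in this order. The component $\tau_1$ falls silent before $\tau_4$ starts, and resumes after $\tau_N$ has started.
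\end{theorem}

In particular, any list of graphs can be made the components $\tau_4,\dots,\tau_N$ of a cyclic union with a stable sequential limit cycle, at any prescribed legal parameters.

\paragraph{Trapped activity\\}
It is natural to expect that Theorem~\ref{thm:relay} extends to all directional cycles, or at least to the simply-embedded ones, whose fixed points are built from those of the components just as in a cyclic union \cite[Theorem 1.5]{seq}. It does not.

\begin{theorem}[trapped limit cycles]\label{thm:trap}
For every legal choice of parameters and every $N\ge3$, there is a simply-embedded directional cycle $G$ with $N$ components and no back edges whose CTLN has an exponentially stable limit cycle on which only neurons of $\tau_1$ fire. No neuron that fires on this limit cycle belongs to any $\sigma\in\FP(G)$.
\end{theorem}

Thus the prediction of \cite{seq} can fail on an open set of initial conditions, and alternative (b) cannot be removed from Theorem~\ref{thm:forward}. Together with Example~\ref{ex:back}, this also shows that neither condition in the definition of a targeted cycle can be dropped from Theorem~\ref{thm:relay}, even among directional cycles.

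\paragraph{Roadmap\\}
Section~\ref{sec:firing} develops general rules for when a set of neurons can start or keep firing. Section~\ref{sec:cycles} uses them to prove Theorems~\ref{thm:forward} and~\ref{thm:relay}. Section~\ref{sec:attractors} explains the mechanism behind Theorem~\ref{thm:cycle} and constructs the graphs of Theorem~\ref{thm:trap}. The two longer arguments needed there are given in the Appendix.

\section{Graph rules for firing}\label{sec:firing}

\subsection{Preliminaries}
We work with the voltages, a standard change of variables \cite{miller}. They satisfy $\dot y=-y+\one+Wy^+$. Set
\[
a=1-\eps,\qquad b=1+\delta,\qquad \gamma=b-a=\eps+\delta,\qquad r=b/a,\qquad Y=\sum_j y_j^+ .
\]
The voltage equation can then be written as
\begin{equation}\label{eq:volt}
\dot y_j=\phi(y_j)+\gamma\sum_{i\to j}y_i^+-\kappa,\qquad \phi(z)=\max(-z,\delta z)\ge0,\qquad \kappa=bY-1 .
\end{equation}
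Each neuron is excited along the edges of $G$, and all neurons feel the same inhibition $\kappa$. If $j$ fires and $j\to k$, subtracting two of these equations gives
\begin{equation}\label{eq:compare}
\ddt(y_k-y_j)\ \ge\ \eps y_j-\gamma\sum_{i\to j,\ i\not\to k}y_i^+ .
\end{equation}
In particular, no node of a fixed point support $\sigma$ is dominated with respect to $\sigma$, as was proved in \cite{fp}. The idea of following a dominated neuron and its dominator along a trajectory appears in \cite[Chapter 10]{lienkaemper}.

The first part of the next lemma is a special case of the non-Zeno property of conewise linear systems \cite{zeno}. The second is a voltage version of the bound on total activity in \cite[Corollary 9.2]{lienkaemper}.

\begin{lemma}\label{lem:omega}
Let $y$ be a solution of \eqref{eq:volt}.
\begin{enumerate}
\item[(i)] Every compact interval splits into finitely many pieces, on the interior of each of which every $y_j$ has constant sign and agrees with an entire function.
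\item[(ii)] The solution enters the compact set
$\Omega=\{y:\ 1/b\le Y\le 1/a,\ y_j\ge -r\text{ for all }j\}$,
and $\Omega$ is forward invariant. On $\Omega$ some neuron fires, $\kappa\ge0$, and $|y_j|\le r$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Fix $t_0$. Put $c^0=y(t_0)$ and $c^{k+1}=-c^k+WD_kc^k$, adding $\one$ when $k=0$. Here $D_k$ is the diagonal $0/1$ matrix that selects those $j$ for which $c^0_j,\dots,c^k_j$ has a first nonzero term and this term is positive. The $D_k$ increase to a limit $D$, and $D_kc^k=Dc^k$ for all $k$. Hence the solution of $\dot z=-z+\one+WDz$, $z(t_0)=c^0$, has derivatives $c^k$ at $t_0$, and so $Dz=z^+$ just after $t_0$. By uniqueness $y=z$ there. The same argument applies in reversed time, and compactness gives (i).

(ii) A firing neuron satisfies $\delta y_j-\kappa\le\dot y_j\le 1-aY-\eps y_j$. Summing, we get $\dot Y\le-\eps Y$ when $Y\ge1/a$, and $\dot Y\ge\delta Y$ when $Y\le1/b$. Also $Y$ cannot vanish forever, since then $\dot y=\one-y$. So $Y$ enters $[1/b,1/a]$ and stays there. From then on $\dot y_j\ge-y_j+1-r$, so $y_j$ enters $[-r,\infty)$ and stays there.
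\end{proof}

From now on all solutions lie in $\Omega$. By (i), the functions we differentiate are piecewise analytic, and differential inequalities are understood to hold away from finitely many times in each compact interval.

\begin{lemma}[inhibition]\label{lem:inhibition}
If the neurons that fire during an interval $I$ are covered by $p$ cliques, then
\[
\int_I\kappa\,dt\ \ge\ \frac{\delta|I|}{bp}-2r .
\]
In particular, let $L=3b(2r+1)/\delta$. If $|I|=L$, $p\le3$, and a neuron $j$ and all its in-neighbors are silent on $I$, then $y_j\le-e^{-L}$ at the end of $I$.
\end{lemma}

\begin{proof}
A neuron $j$ in a clique $Q$ has $\dot y_j\ge\delta\sum_{i\in Q}y_i^+-\kappa$, because $\gamma>\delta$. Choose one neuron from each clique. The sum of their voltages has derivative at least $\delta/b-p\kappa$, and it changes by at most $2rp$. This gives the first claim. In the second, $\int_I\kappa\ge1$ and $\dot y_j=-y_j-\kappa$ on $I$.
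\end{proof}

\subsection{Clusters and targets}
We next consider groups of firing neurons that receive no excitation from outside. Given a set $U$ and a compact interval $I$, a \emph{cluster in $U$} is a family of sets $C(t)\subseteq U$, $t\in I$, such that:
\begin{enumerate}
\item[(C1)] every neuron of $C(t)$ fires at time $t$;
\item[(C2)] if $j\in C(t)$, $i\to j$ and $i$ fires at time $t$, then $i\in C(t)$;
\item[(C3)] if $j\in C(t)$ and $j$ fires throughout $[t',t]\subseteq I$, then $j\in C(t')$.
\end{enumerate}

\begin{proposition}[clusters die out]\label{prop:cluster}
Let $C$ be a cluster in $U$ on the interval $I$.
\begin{enumerate}
\item[(i)] If $C(t)$ is empty, then $C(t')$ is empty for all later $t'\in I$.
\item[(ii)] Suppose that every block of $G|_U$ has a target in $G$, and that the neurons of $G$ that fire during $I$ are covered by $p$ cliques. If $|I|\ge\Lambda p|U|$, then $C$ is empty at the end of $I$.
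\end{enumerate}
\end{proposition}

\begin{proof}
Let $H(t)$ be the largest voltage in $C(t)$, with $H(t)=0$ if $C(t)$ is empty, and let $Y_C(t)$ be the sum of these voltages. By (C3), a neuron belongs to the cluster during an initial segment of each of its episodes. Thus it can join only when its voltage is zero, and $H$ is piecewise analytic with only downward jumps. Where $H>0$, applying (C2) and \eqref{eq:volt} to the maximizing neuron gives
\begin{equation}\label{eq:H}
\dot H\ \le\ \delta H+\gamma(Y_C-H)-\kappa\ =\ \gamma Y_C-\eps H-\kappa\ \le\ \gamma|U|H-\kappa .
\end{equation}
Since $\kappa\ge0$, Gronwall's inequality proves (i).

For (ii), suppose first that $U$ is a single block, with target $k$, and that $C$ is nonempty at the end of $I$. By (i), $H>0$ on all of $I$. Since $\dot y_k\ge\gamma Y_C-\kappa$, we have $\ddt(y_k-H)\ge\eps H$. The function $y_k-H$ jumps only upward and takes values in $[-2r,r]$, so $\int_IH\le3r/\eps$. Integrating \eqref{eq:H} then gives $\int_I\kappa\le r+3r\gamma|U|/\eps$. By Lemma~\ref{lem:inhibition},
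\[
|I|\le\frac{bp}{\delta}\Big(3r+\frac{3r\gamma|U|}{\eps}\Big)<\Lambda p|U|,
\]
a contradiction.

In general, let $S$ be a block of $G|_U$ that receives no edges from $U\setminus S$. Then $C(t)\cap S$ is a cluster in $S$. It is empty after time $\Lambda p|S|$, and it stays empty by (i). On the rest of $I$, the family $C$ is a cluster in $U\setminus S$, and we conclude by induction on the number of blocks.
\end{proof}

\begin{corollary}\label{cor:rules}
Suppose that every neuron outside $U$ with an edge into $U$ is silent on $I$.
\begin{enumerate}
\item[(i)] If $U$ is silent at some time in $I$, it is silent for the rest of $I$.
\item[(ii)] Under the hypotheses of Proposition~\ref{prop:cluster}(ii), $U$ is silent at the end of $I$.
\end{enumerate}
\end{corollary}

\begin{proof}
The firing neurons of $U$ form a cluster.
\end{proof}

\section{Directional cycles and targeted cycles}\label{sec:cycles}

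\subsection{Forward cycles}
The key to Theorem~\ref{thm:forward} is to order each component by removing dominated nodes one at a time, in the spirit of the graph reduction in \cite{domination}.

\begin{lemma}\label{lem:advancing}
In a directional cycle, one can designate certain edges as \emph{advancing}, written $i\rightsquigarrow j$, so that:
\begin{enumerate}
\item[(i)] every directed cycle of advancing edges is a forward cycle;
\item[(ii)] each node $j$ has an out-neighbor $k(j)$ such that $i\to j$ and $i\not\to k(j)$ imply $i\rightsquigarrow j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a component $\tau_h$. Apply the definition of directionality to $\sigma=\tau_h\cup\tau_{h+1}$, delete the dominated node of $\tau_h$ from $\sigma$, and repeat until $\tau_h$ is exhausted. This gives an order $\prec$ on $\tau_h$ in which each $j$ is dominated by some $k(j)$ with respect to $\{i\in\tau_h: i\succeq j\}\cup\tau_{h+1}$. Call an edge $i\to j$ with $j\in\tau_h$ advancing if $i\in\tau_{h-1}$, or if $i\in\tau_h$ and $i\prec j$. Every other in-neighbor of $j$ lies in the displayed set, and therefore sends an edge to $k(j)$. This proves (ii). Back edges are not advancing, and the advancing edges inside a component are acyclic, which proves (i).
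\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:forward}}]
Let $I$ start after the solution has entered $\Omega$. Let $\nu$ be the largest number of episodes of a neuron in $I$, and put $F_j=\int_Iy_j^+$. We integrate \eqref{eq:compare} with $k=k(j)$ over the episodes of $j$. On each of them $y_k-y_j\in[-2r,r]$, so Lemma~\ref{lem:advancing}(ii) gives
\begin{equation}\label{eq:F}
\eps F_j\ \le\ 3r\nu+\gamma\sum_{i\rightsquigarrow j}F_i .
\end{equation}
Suppose (a) fails. Then the advancing edges among the neurons with $F_j>0$ are acyclic, and we can list these neurons so that all such edges point to later neurons. By \eqref{eq:F}, the partial sums $S_h$ of the $F_j$ in this order satisfy $S_0=0$ and $S_{h+1}\le(1+\gamma/\eps)S_h+3r\nu/\eps$. Hence
\[
\frac{|I|}{b}\le\int_IY=\sum_jF_j\le\frac{3r\nu}{\gamma}\Big(1+\frac\gamma\eps\Big)^n ,
\]
which is (b) with $T=(3rb/\gamma)(1+\gamma/\eps)^n$.

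At a fixed point with support $\sigma$, the left side of \eqref{eq:compare} vanishes. So every $j\in\sigma$ receives an advancing edge from $\sigma$. Following these edges backward from any node of $\sigma$, we eventually close a cycle, and it is a forward cycle by Lemma~\ref{lem:advancing}(i).
\end{proof}

\subsection{Relays}

\begin{lemma}\label{lem:targeted}
Every targeted cycle is a directional cycle.
\end{lemma}

\begin{proof}
Let $\sigma\subseteq\tau_i\cup\tau_{i+1}$ meet $\tau_i$, and let $S$ be a block of $G|_{\sigma\cap\tau_i}$ that receives no edges from the other blocks. As there are no back edges, all in-neighbors of $S$ in $\sigma$ lie in $S$. The set $S$ is contained in a block of $G|_{\tau_i}$, which has a target $k\in\tau_i\cup\tau_{i+1}$. This node dominates every node of $S$ with respect to $\sigma$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:relay}}]
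Let $t_*$ be a time at which the solution is in $\Omega$. Part (a) is Corollary~\ref{cor:rules} with $U=\tau_i$ and $p=n$.

For (b), suppose that $v\in\tau_i$ fires at time $t$ and that $I=[t-\Lambda n|\tau_i|,\,t]$ starts no earlier than $t_*$. For $t'\in I$, let $C(t')$ be the set of neurons $u$ such that some relay starts at $(u,t')$ and ends at $(v,t)$. Clearly (C1) holds. We get (C2) by prepending a neuron with a time interval of length zero, and (C3) by extending the first interval of a relay.

Suppose that $C(t')$ misses $\tau_{i-1}$ for every $t'\in I$. A walk can enter $\tau_i$ only from $\tau_{i-1}$, and a final segment of a relay is a relay, so $C$ is a cluster in $\tau_i$. Proposition~\ref{prop:cluster}(ii) then says that $C(t)$ is empty, whereas $v\in C(t)$. Hence some relay ending at $(v,t)$ starts in $\tau_{i-1}$ at a time in $I$. We repeat the argument from the start of this relay, and concatenate. After $kN$ steps we have made $k$ laps and gone back in time by at most $k\Lambda n\sum_i|\tau_i|=k\Lambda n^2$.

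For (c), the argument for (b) shows that $\int_0^{\Lambda n^2}\sum_{j\in\tau_i}y_j^+\,dt>0$ for every solution of \eqref{eq:volt} that starts in $\Omega$. This integral depends continuously on the initial point and $\Omega$ is compact, so it is at least some $c'>0$, for all $i$. Since $\dot x=-x+\theta y^+$, we may take $c=\theta c'e^{-\Lambda n^2}$.
\end{proof}

\section{Sequential and trapped attractors}\label{sec:attractors}

\subsection{Cliques as gates}
A large clique delays the neurons downstream of it, regardless of what the rest of the network is doing.

\begin{lemma}[gate]\label{lem:gate}
Let $Q$ be a clique whose neurons have a common voltage $q(t)$. Let $V$ be a set disjoint from $Q$, all of whose in-neighbors lie in $V\cup Q$. If $y_j(t_0)\le-d<0$ for all $j\in V$, then
\[
y_j(t)\le\frac{1}{a|Q|}-d\,e^{-(t-t_0)}\qquad\text{for all } j\in V,
\]
for all $t\ge t_0$ at which the right side is negative.
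\end{lemma}

\begin{proof}
While $V$ is silent, $\dot y_j\le-y_j+\gamma|Q|q^+-\kappa$ for $j\in V$. When $q>0$ we have $\dot q\ge\gamma|Q|q-\eps q-\kappa$, and when $q\le 0$ we use $\kappa\ge0$. In both cases $\ddt(q^+-y_j)\ge-(q^+-y_j)$. Thus $q^+-y_j\ge de^{-(t-t_0)}$, while $q^+\le1/(a|Q|)$ because $Y\le1/a$. The resulting bound keeps $V$ silent for as long as it is negative.
\end{proof}

In $G(m,\ell)$ the two cliques act as gates for one another. The clique $\tau_3$ holds the activity until $\tau_1$ and $\tau_2$ are silent. When the activity comes back around, $\tau_1$ holds it for a time of order $\log m$. During this pause everything else falls silent, and the other voltages are reset to a common value up to an error of order $1/m$. This makes the return map a contraction. The full proof of Theorem~\ref{thm:cycle} is in Section~\ref{app:cycle}.

\subsection{A directional cycle that traps its activity}\label{sec:trap}
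We now build a loop that carries a stable limit cycle, although domination excludes all of its neurons from every fixed point. Take an $m$-clique $A$, a node $s$, an $M$-clique $B$, and four sets $P,J,K,Z$ with nodes $P_i,J_i,K_i,Z_i$ for $1\le i\le M$. Let $\Gamma$ be the graph on these nodes with the edges of the two cliques, all edges
\[
J\to A\to s\to B\to P
\]
between the indicated sets, and, for each $i$, the edges
\[
P_i\to J_i,\qquad P_i\to K_i,\qquad J_i\to K_i,\qquad K_i\to Z_i .
\]
Let $\Gamma'$ be $\Gamma$ together with all edges from $Z$ to $A$. The set $R=P\cup J\cup K\cup Z$ is acyclic, and each of its nodes has an out-neighbor in $\Gamma'$. So $\Gamma'$ has the form $G(m,M)$, with components $A,\{s\},B,R$, and Theorem~\ref{thm:cycle} applies to it.

The node $K_i$ dominates $J_i$, but it needs time to profit from this. The $M$ nodes of $J$ together wake up $A$ very quickly, and $A$ shuts off $K$ before $K_i$ can recruit $Z_i$. This is the content of the next lemma, proved in Section~\ref{app:silent}.

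\begin{lemma}\label{lem:silent}
If $M$ is large enough in terms of $\eps,\delta$, and $m$ is large enough in terms of $M,\eps,\delta$, then the voltages of $Z$ are strictly negative along the limit cycle of $\Gamma'$ constructed in the proof of Theorem~\ref{thm:cycle}.
\end{lemma}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:trap}}]
Choose $M$ and $m$ as in Lemma~\ref{lem:silent}. Let $G|_{\tau_1}=\Gamma$, let $\tau_2,\dots,\tau_N$ be single nodes, and add all edges
\[
Z\to\tau_2\to\dots\to\tau_N\to\tau_1 .
\]
The partition is simply-embedded and there are no back edges. For $2\le i\le N$, any node of $\tau_{i+1}$ dominates the node of $\tau_i$ within $G|_{\tau_i\cup\tau_{i+1}}$, so this graph is directional.

Now let $\sigma\subseteq\tau_1\cup\tau_2$ meet $\tau_1$. Take a node of $\sigma$ from the first set in the top row of the following table that $\sigma$ meets. It is dominated with respect to $\sigma$ by the node shown below it.
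\[
\begin{array}{l|ccccccc}
\text{node of }\sigma & J_i & A & s & B & P_i & K_i & Z_i\\ \hline
\text{dominated by} & K_i & s & \text{any node of }B & P_1 & K_i & Z_i & \tau_2
\end{array}
\]
Indeed, the only in-neighbor of $J_i$ is $P_i$, and $P_i\to K_i$. In the remaining columns, all in-neighbors of the node that lie in $\sigma$ belong to its own clique, and so send edges to the node below. Hence $G$ is a directional cycle.

In the first six columns the dominating node lies in $\tau_1$, so it also receives the edge from $\tau_N$. These dominations therefore hold in $G$ for any $\sigma\subseteq[n]$ that meets $\tau_1\setminus Z$. By \eqref{eq:compare}, no fixed point support meets $\tau_1\setminus Z$.

Finally, extend the periodic voltage of $\Gamma'$ to $G$ by giving each new node the periodic solution of $\dot y_j=-y_j-\kappa$. This is strictly negative, since $\kappa\ge0$ and $\kappa\not\equiv0$. Near the resulting orbit, $Z$ and the new nodes are silent, so their outgoing edges have no effect. The voltages of $\tau_1$ thus obey the same equations as in $\Gamma'$, and the new voltages obey a stable linear equation driven by $\kappa$. We obtain an exponentially stable periodic solution of \eqref{eq:volt}, and hence of \eqref{eq:rates} as in Step 5 of Section~\ref{app:cycle}. Only neurons of $\tau_1\setminus Z$ fire on it.
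\end{proof}

\begin{example}[back edges]\label{ex:back}
Partition $\Gamma$ instead into $\tau_1=J$ and $\tau_2=A\cup\{s\}\cup B\cup P\cup K\cup Z$. Let $\tau_3,\dots,\tau_N$ be single nodes, and add all edges $Z\to\tau_3\to\dots\to\tau_N\to J$. The table above, with $\tau_3$ in its last entry, shows that this is a directional cycle and that every block of every component has a target. It fails to be a targeted cycle only because of the back edges $P_i\to J_i$. The same stable limit cycle is present, and $\tau_3,\dots,\tau_N$ never fire on it.
\end{example}

\section{Conclusion}
We have extended the fixed point theorem for directional cycles to a statement about all solutions. For cyclic unions and other targeted cycles, firing is always relayed through the components in cyclic order, and two large cliques suffice to turn this relay into a stable rhythm. For general directional cycles, activity can be trapped by a local oscillation, even when the partition is simply-embedded. Directionality therefore controls the fixed points of a CTLN but not its attractors, while targets constrain both.

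Two questions remain. We do not know which targeted cycles have a stable sequential limit cycle in the absence of large cliques. Also, the graphs of Theorem~\ref{thm:trap} are large and depend on the parameters, and it would be interesting to find the smallest directional cycle that traps its activity.

\begin{thebibliography}{10}
\bibitem{diversity} K.~Morrison, A.~Degeratu, V.~Itskov and C.~Curto. Diversity of emergent dynamics in competitive threshold-linear networks. \emph{SIAM J. Appl. Dyn. Syst.} 23, 2024.
\bibitem{fp} C.~Curto, J.~Geneson and K.~Morrison. Fixed points of competitive threshold-linear networks. \emph{Neural Comput.} 31, 2019.
\bibitem{seq} C.~Parmelee, J.~Londono Alvarez, C.~Curto and K.~Morrison. Sequential attractors in combinatorial threshold-linear networks. \emph{SIAM J. Appl. Dyn. Syst.} 21, 2022. Numbering follows arXiv:2107.10244.
\bibitem{core} C.~Parmelee, S.~Moore, K.~Morrison and C.~Curto. Core motifs predict dynamic attractors in combinatorial threshold-linear networks. \emph{PLoS ONE} 17, 2022.
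\bibitem{nerve} D.~Egas Santander, S.~Ebli, A.~Patania, N.~Sanderson, F.~Burtscher, K.~Morrison and C.~Curto. Nerve theorems for fixed points of neural networks. In \emph{Research in Computational Topology 2}, Springer, 2022.
\bibitem{domination} C.~Curto. On graphical domination for threshold-linear networks with recurrent excitation and global inhibition. arXiv:2510.05098, 2025.
\bibitem{bel} A.~Bel, R.~Cobiaga, W.~Reartes and H.~G.~Rotstein. Periodic solutions in threshold-linear networks and their entrainment. \emph{SIAM J. Appl. Dyn. Syst.} 20, 2021.
\bibitem{lienkaemper} C.~Lienkaemper. \emph{Combinatorial geometry of neural codes, neural data analysis, and neural networks}. PhD thesis, Pennsylvania State University, 2022. arXiv:2209.07583.
\bibitem{miller} K.~D.~Miller and F.~Fumarola. Mathematical equivalence of two common forms of firing rate models of neural networks. \emph{Neural Comput.} 24, 2012.
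\bibitem{zeno} M.~K.~Camlibel, J.-S.~Pang and J.~Shen. Conewise linear systems: non-Zenoness and observability. \emph{SIAM J. Control Optim.} 45, 2006.
\end{thebibliography}

\section{Appendix: construction of the limit cycles}

\subsection{Proof of Theorem~\ref{thm:cycle}}\label{app:cycle}
Write $A=\tau_1$, $\{s\}=\tau_2$, $B=\tau_3$ and $R=\tau_4\cup\dots\cup\tau_N$. Note that $G(m,\ell)$ is again a targeted cycle. If $i,j$ both lie in $A$ or both lie in $B$, then $\ddt(y_i-y_j)=-(y_i-y_j)+a(y_i^+-y_j^+)$, and so
\begin{equation}\label{eq:sync}
|y_i(t)-y_j(t)|\le e^{-\eps t}\,|y_i(0)-y_j(0)| .
\end{equation}
Until Step 5 we work in the invariant subspace where $A$ has a common voltage $\alpha$ and $B$ has a common voltage $\beta$. We also write $s$ for the voltage of the node $s$, and $w$ for the vector consisting of $\beta$ and the voltages of $R$. Put
\[
\eta=\frac1{4b},\qquad T_1=\frac1\delta\log\frac{2r}{\eta}+3\Lambda+L,
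\]
and choose $\ell_0$ so that $\log(a\ell_0\gamma/2)>T_1$. This depends only on $\eps$ and $\delta$. Fix $\ell\ge\ell_0$ and let $m$ be large. In this subsection, implied constants may depend on $G_0,\ell,\eps,\delta$, but not on $m$.

Let $\mu=am+\eps$. We study the return map of the box
\[
\Sigma=\{\,s=0,\quad |\alpha-1/\mu|\le m^{-3},\quad -r\le w_j\le-\gamma/2\text{ for all }j\,\}.
\]
On $\Sigma$ we have $\dot s=1-am\alpha=\eps/\mu+O(m^{-2})>0$. In particular $1/b<m\alpha<1/a$, so $\Sigma\subseteq\Omega$. Consider a solution that starts in $\Sigma$ at time $0$.

\medskip\noindent\underline{Step 1: $s$ grows.}
While $\alpha>0$, $s\ge0$ and $w\le0$, the equations are
\[
\dot\alpha=1-\mu\alpha-bs,\qquad \dot s=1-am\alpha-s,\qquad \dot w=-w-\kappa\one+\gamma s\,e_\beta,
\]
where $e_\beta$ is the coordinate vector of $\beta$. The first two form a closed linear system. Its eigenvalues solve $(\lambda+\mu)(\lambda+1)=abm$, so they are $\lambda_+=\delta+O(1/m)$ and $\lambda_-=-am+O(1)$. Its equilibrium has $s$-coordinate $s_0=-\eps/(a\delta m-\eps)$. Hence $s(t)=s_0+c_+e^{\lambda_+t}+c_-e^{\lambda_-t}$, where
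\[
c_-=\frac{\dot s(0)+\lambda_+s_0}{\lambda_--\lambda_+}=O(m^{-2}),\qquad c_+=-s_0-c_-=\frac{\eps}{a\delta m}+O(m^{-2}).
\]
Since $c_+>0$ and $\dot s(0)>0$, the function $s$ increases, and it reaches $\eta$ at a time $t_1=O(\log m)$. On $[0,t_1]$ we have $\dot s=\delta s+O(1/m)$. Therefore
\[
am\alpha=1-s-\dot s=1-bs+O(1/m),\qquad \kappa=\frac\gamma a(1-bs)+O(1/m).
\]
For large $m$ this gives $\alpha>0$ and $\kappa-\gamma s\ge\gamma/2$. So $w_j\le-\gamma/2$ persists for all $j$, and the linear equations are valid up to time $t_1$.

\medskip\noindent\underline{Step 2: the activity goes around.}
By Lemma~\ref{lem:gate} with $Q=B$ and $V=R$, the set $R$ is silent on $[t_1,t_1+T_1]$. During this time the firing neurons are covered by three cliques, and $A$ receives no excitation from outside. While $\alpha>0$,
\[
\ddt(s-\alpha)=\phi(s)+\eps\alpha\ge\delta(s-\alpha)\qquad\text{and}\qquad s-\alpha<r .
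\]
As $s-\alpha\ge\eta/2$ at time $t_1$, the clique $A$ falls silent within time $\delta^{-1}\log(2r/\eta)$. By Corollary~\ref{cor:rules}, it stays silent while $R$ does, and $s$ is silent after a further time $3\Lambda$. Lemma~\ref{lem:inhibition} now gives $s(t_1+T_1)\le-e^{-L}$.

Let $n_0=|B\cup R|$, $T_2=\Lambda n_0(n_0+2)$ and $t_2=t_1+T_1+T_2$. By Lemma~\ref{lem:gate} with $Q=A$ and $V=\{s\}$, for large $m$ the node $s$ is silent on $[t_1+T_1,t_2]$, and
\[
s(t_2)\le-d,\qquad\text{where } d=\tfrac12e^{-L-T_2}.
\]
The whole graph is covered by $n_0+2$ cliques. So Corollary~\ref{cor:rules}(ii), with $U=B\cup R$, shows that $w(t_2)\le0$. Some neuron always fires, and hence $0<\alpha(t_2)\le1/(am)$.

\medskip\noindent\underline{Step 3: the network resets.}
After $t_2$, and for as long as $s<0$, only $A$ fires, by Corollary~\ref{cor:rules}(i). Put $\rho=e^{-(t-t_2)}$, $\zeta=\alpha(t_2)-1/\mu=O(1/m)$ and $\kappa_*=bm/\mu-1=\gamma/a+O(1/m)$. Solving the linear equations gives
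\[
\alpha=\frac1\mu+\zeta\rho^\mu,\qquad
s=\frac\eps\mu-D\rho+\frac{am}{\mu-1}\zeta\rho^\mu,\qquad
w=-\kappa_*\one+E\rho+\frac{bm}{\mu-1}\zeta\rho^\mu\one .
\]
Here the number $D$ and the vector $E$ are affine functions of the state at time $t_2$, with bounded coefficients, and $D\ge d/2$. Any root $\rho\in(0,1]$ of $s=0$ is therefore $O(1/m)$, and in that range $-\partial s/\partial\rho\ge d/4$. So there is exactly one root. At the corresponding time $t_3$,
\begin{equation}\label{eq:reset}
|\alpha-1/\mu|\le e^{-m},\qquad w=-\kappa_*\one+O(1/m).
\end{equation}
Since $\gamma/2<\gamma/a<r$, this point lies in the relative interior of $\Sigma$. We have defined a return map $\Pi:\Sigma\to\Sigma$.

By implicit differentiation, the root $\rho$ has derivative $O(1/m)$ with respect to the state at time $t_2$. It follows that $w(t_3)$ has derivative $O(1/m)$, and that $\alpha(t_3)$ has derivative $O(\rho^{\mu-1})=O(e^{-m})$.

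\medskip\noindent\underline{Step 4: $\Pi$ is a contraction.}
Put $z=(s,w)$. On the whole invariant subspace, the equations have the form
\[
\dot\alpha=-am\alpha^++f(\alpha,z),\qquad \dot z=-m\alpha^+\xi+g(z),
\]
where $f$ and $g$ have Lipschitz constants independent of $m$, and $\xi$ is a fixed vector with entries in $\{a,b\}$. Use the norm $\|(\alpha,z)\|=a^{-1}|\xi|_1|\alpha|+|z|_1$, and let $\Delta$ denote the difference of two solutions. In $\ddt\|\Delta\|$, the terms involving $m$ contribute at most
\[
-m|\xi|_1|\Delta(\alpha^+)|+m|\xi|_1|\Delta(\alpha^+)|=0 .
\]
So the time-$t$ flow has Lipschitz constant $e^{O(t)}$.

The map from $\Sigma$ to the state at time $t_1$ is smooth. Its derivative is that of the time-$t_1$ flow, followed by projection onto $\{s=\eta\}$ along the vector field. The projection has bounded norm, since the vector field is bounded on $\Omega$ and $\dot s(t_1)\ge\delta\eta/2$. As $t_1=O(\log m)$, this map is $m^C$-Lipschitz in $\alpha$, for a constant $C$. If we change only $w$, then $t_1$ and $\alpha(t_1)$ are unchanged, and the change in $w$ shrinks by the factor $e^{-t_1}$. Thus the map is $1$-Lipschitz from $\Sigma$, with the norm
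\[
\|(\alpha,w)\|_*=m^C|\alpha|+|w|_1 ,
\]
to the norm $\|\cdot\|$. The passage from $t_1$ to $t_2$ takes a fixed time, so its Lipschitz constant is $O(1)$. By Step 3, the local Lipschitz constant of $\Pi$ in the norm $\|\cdot\|_*$ is $O(1/m+m^Ce^{-m})$. This is at most $1/2$ for large $m$. Since $\Sigma$ is convex, $\Pi$ is a contraction. Its unique fixed point $p_*$ lies on a periodic solution $y^*$ of \eqref{eq:volt}.

\medskip\noindent\underline{Step 5: stability and firing order.}
The solution $y^*$ crosses $\{s=0\}$ transversally at $p_*$. So it has a Lipschitz return map on this hyperplane in the full space, defined near $p_*$ and extending $\Pi$. For a nearby point, let $p$ be the result of averaging its voltages over $A$ and over $B$, and let $\chi$ be its largest voltage difference within $A$ or within $B$. The period exceeds $1$, so by \eqref{eq:sync} and Step 4 the values after one return satisfy
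\[
\chi'\le e^{-\eps}\chi,\qquad \|p'-p_*\|_*\le\tfrac12\|p-p_*\|_*+C'\chi
\]
for some $C'$. For $C''$ large, the quantity $\|p-p_*\|_*+C''\chi$ therefore shrinks by a fixed factor at each return. Hence nearby solutions stay near the orbit and converge exponentially to time shifts of $y^*$.

Now put $x^*(t)=\theta\int_{-\infty}^te^{t'-t}\,[y^*(t')]_+\,dt'$. The difference between the voltage of $x^*$ and $y^*$ is periodic and satisfies $\dot u=-u$, so it vanishes. Thus $x^*$ is a periodic solution of \eqref{eq:rates} with voltage $y^*$. It inherits exponential stability from $y^*$, because $\dot x=-x+\theta y^+$.

It remains to check the firing pattern. By Step 2, $A$ falls silent before $R$ fires, and $A$ fires again at time $t_2$. By Corollary~\ref{cor:rules}(i), $\tau_N$ must have started before $A$ resumes. For $3\le i\le N$, the voltages of $\tau_i$ are negative at time $0$ and satisfy $\dot y_j\le-y_j$ until $\tau_{i-1}$ starts. So $\tau_i$ can start only strictly after $\tau_{i-1}$. All the components therefore fire, in the stated order, and by Step 3 the period ends with $A$ firing alone. \qed

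\subsection{Proof of Lemma~\ref{lem:silent}}\label{app:silent}
We follow one period of the limit cycle of $\Gamma'$, starting from $p_*$, with $\ell=M\ge\ell_0$. In this subsection, implied constants depend only on $\eps$ and $\delta$.

The fixed point of $\Pi$ is unique, so it is invariant under permutations of the indices $1,\dots,M$. Hence $P,J,K,Z$ have common voltages $y_P,y_J,y_K,y_Z$. We take $m\ge M$ so large that Step 3 lasts longer than one time unit and, using \eqref{eq:reset}, that $|y_J-y_K|\le M^{-2}$ at time $0$. Since $Y\le1/a$, each of $\alpha,\beta,y_P,y_J,y_K$ is always at most $1/(aM)$. While $Z$ is silent,
\begin{align*}
\dot y_P&=\phi(y_P)+\gamma M\beta^+-\kappa, &
\dot y_J&=\phi(y_J)+\gamma y_P^+-\kappa,\\
\dot y_K&=\phi(y_K)+\gamma y_P^++\gamma y_J^+-\kappa, &
\dot y_Z&=-y_Z+\gamma y_K^+-\kappa .
\end{align*}
Recall from Steps 2 and 3 that $s$ falls silent before $R$ fires, and stays silent until the period ends.

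\medskip\noindent\underline{Until $J$ or $K$ starts.}
Let $t_P\ge t_1+T_1$ be the time at which $R$ first starts to fire. By Lemma~\ref{lem:inhibition}, $y_J,y_K,y_Z\le-e^{-L}$ at time $t_P$, and so $y_P(t_P)=0$. Let $t_J$ be the first later time at which $y_J$ or $y_K$ reaches $0$. It exists, and $t_J\le t_2$, because $A$ resumes. Up to time $t_J$ we have $y_Z<0$, and $A$ is silent on $[t_P,t_J]$. On this interval, both $y_J$ and $y_K$ satisfy $\dot y\le-y+\gamma/(aM)$. Hence
\[
t_J-t_P\ge\log M-O(1).
\]
While $\beta>0$ on $[t_P,t_J]$, we have
\[
\ddt(y_P-\beta)=\phi(y_P)+\eps\beta\ge\eps(y_P^++\beta)=\frac{\eps Y}{M}\ge\frac{\eps}{bM}.
\]
The difference $y_P-\beta$ starts above $-1/(aM)$ and stays below $1/(aM)$. So $B$ falls silent by time $t_P+2r/\eps$, and by Corollary~\ref{cor:rules}(i) it is silent for the rest of the period.

From then until $t_J$, only $P$ fires, and $\dot y_P=1-(bM-\delta)y_P$. After one more time unit, $My_P=M/(bM-\delta)+O(e^{-M})$. So for large $M$ we have $\delta/(2bM)\le\kappa\le O(1/M)$ on an interval of length $\log M-O(1)$ that ends at $t_J$. On this interval $\alpha$ and $y_Z$ both solve $\dot y=-y-\kappa$, with initial values in $[-r,0]$. Also, $|y_J-y_K|$ does not increase on $[0,t_J]$. Thus, at time $t_J$,
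\begin{equation}\label{eq:tJ}
\alpha\ge-O(1/M),\qquad y_Z\le-\frac{\delta}{4bM},\qquad My_P=\frac1b+O(1/M),\qquad |y_J|,\,|y_K|\le M^{-2}.
\end{equation}

\medskip\noindent\underline{After $J$ or $K$ starts.}
Shift time so that $t_J=0$, and fix $h\in(0,1)$ with $he^h<a\delta/(4b\gamma)$. While $y_Z\le 0$ we have $\dot y_Z\le-y_Z+\gamma/(aM)$. So \eqref{eq:tJ} gives
\[
y_Z\le-\frac{\delta e^{-h}}{4bM}+\frac{\gamma h}{aM}<0\qquad\text{on }[0,h].
\]
We claim that $P\cup J\cup K$ is silent at time $h$ if $M$ is large. This will finish the proof. Indeed, $B$ is silent, so $P\cup J\cup K$ then stays silent until the period ends, and $\dot y_Z\le-y_Z$ keeps $y_Z$ negative.

Suppose the claim is false. By Corollary~\ref{cor:rules}(i), the function $\max(y_P,y_J,y_K)$ is positive on all of $[0,h]$. It is at most $1/(aM)$, and its derivative is at most $O(1/M)-\kappa$. Hence $\int_0^h\kappa=O(1/M)$.

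Put $u=My_P$, $v=My_J$ and $k=My_K$, so that $Y=u^++v^++k^++m\alpha^+$. We have $\dot\alpha\ge\delta m\alpha^++\gamma v^+-\kappa$ and $\alpha(h)-\alpha(0)\le O(1/M)$. Therefore
\begin{equation}\label{eq:small}
\int_0^h(m\alpha^++v^+)\,dt=O(1/M).
\end{equation}
Next, $\ddt(k-v)=\phi(k)-\phi(v)+\gamma v^+$. By \eqref{eq:tJ}, \eqref{eq:small} and Gronwall's inequality, $|k-v|=O(1/M)$ on $[0,h]$. So $\int_0^hk^+=O(1/M)$ as well. Since $Y\ge1/b$, it follows that
\begin{equation}\label{eq:u}
\int_{t'}^{t}u^+\ \ge\ \frac{t-t'}{b}-O(1/M)\qquad\text{for }0\le t'\le t\le h .
\end{equation}
In particular, $P$ fires at some time in $[h/2,h]$. It cannot restart once it is silent, so $u>0$ on $[0,h/2]$. There we have $\ddt(v-u)=\phi(v)+\eps u\ge\eps u$. Using \eqref{eq:tJ} and \eqref{eq:u}, we obtain
\[
v(t)\ \ge\ u(t)-\frac1b+\frac{\eps t}{b}-O(1/M)\qquad\text{for }0\le t\le h/2 .
\]
Integrating, and using \eqref{eq:u} once more, gives $\int_0^{h/2}v\ge\eps h^2/(8b)-O(1/M)$. For large $M$ this contradicts \eqref{eq:small}. \qed

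\end{document}
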